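# A Fixed-Parameter Approximation Scheme for Assortment Optimization under Mixtures of Mallows Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization when customers follow a mixture of $K$ Mallows models over $n$ products. For this problem, Désir, Goyal, Jagabathula and Segev gave a quasi-polynomial approximation scheme when $K$ is fixed and the price ratio is polynomially bounded. They also gave an FPTAS when, in addition, all concentration parameters are bounded away from zero. In both schemes the exponent of $n$ grows with $K$.

We give a deterministic $(1-\epsilon)$-approximation for arbitrary prices and concentration parameters. It runs in time $\ell^{O(K)}f(K,\epsilon)$ times a fixed polynomial in the input size, where $\ell=\min\{n,\max\{1,1/\theta_{\min}\}\}$ and $\theta_{\min}$ is the smallest concentration parameter. It is therefore an efficient PTAS for every fixed $K$. When $1/\theta_{\min}$ is polylogarithmic in $n$, it remains polynomial for $K=O(\log n/\log\log n)$ segments. Under the exponential time hypothesis, the factor $\ell^{O(K)}$ cannot be improved to $\ell^{o(K)}$, and an exponential dependence on some power of $1/\epsilon$ is necessary already for eight segments.

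*Key words:* Assortment Optimization, Mallows Model, Approximation Schemes, Parameterized Complexity

## 1. Introduction

A seller who adds a product to an assortment may win new customers, but may also divert existing customers from more profitable purchases. Assortment optimization asks for the best balance between these effects under a given choice model. Désir et al. (2021) proposed the mixture of Mallows models for this purpose. The population consists of $K$ segments, and a customer of segment $k$ holds a noisy copy of a modal ranking $\omega_k$. The noise decreases with a concentration parameter $\theta_k$, and the noiseless limit is the rank-based model with $K$ preference lists.

Let $\Delta$ be the ratio of the largest price to the smallest. The most general result of Désir et al. (2021, Theorem 8) is a $(1-\epsilon)$-approximation in time
$$n^{(1/\epsilon)^{O(K)}K^2\log^{O(K)}(n\Delta)}.$$
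Their Theorem 6 gives the alternative bound $(n\Delta/(\epsilon\hat\theta))^{O(K/\hat\theta)}$, where $\hat\theta=\min\{\theta_{\min},1/2\}$.

A polynomial dependence on $K$ is impossible unless P = NP (Aouad et al. 2018). This does not say whether $K$ must appear in the exponent of $n$. Merely guessing the favorite offered product of each segment costs $n^K$, and we ask when this cost can be avoided.

### 1.1. Our contributions

The answer is governed by the *dispersion length*
$$\ell=\min\{n,\max\{1,1/\theta_{\min}\}\},$$
which is roughly the distance by which a product strays from its modal rank. Below, $|I|$ denotes the input size.

**An approximation scheme for all mixtures.** Theorem 1 gives a $(1-\epsilon)$-approximation whose running time is $|I|^{O(1)}$ times the smaller of
$$\ell^{O(K)}\,(K/\epsilon)^{O(K\epsilon^{-1}\log(1/\epsilon))}\qquad\text{and}\qquad K^{O(K)}\,(\ell/\epsilon)^{O(K\ell)}.$$
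All hidden constants are absolute. Nothing is assumed about the prices or the rank of the no-purchase option. This has the following consequences.

- Since $\ell\le n$, the quasi-PTAS is replaced by an efficient PTAS for every fixed $K$, with no dependence on $\Delta$ beyond its encoding length.
- When $\theta_{\min}=\Omega(1)$, the running time is $(K/\epsilon)^{O(K)}|I|^{O(1)}$, so $K$ disappears from the exponent of $n$. To our knowledge, this is new even for the rank-based model.
- For fixed $\epsilon$, the running time is polynomial whenever $K\log(K\ell)=O(\log n)$. The number of segments may therefore grow with $n$.

The main step is to locate the first offered rank in all segments using $(\ell\log n/\epsilon)^{O(K)}$ guesses. We enlarge an optimal assortment until no further product can be added safely. We then scan the segments in decreasing order of a suitable price level, and show that the scan meets only a few products outside the enlarged assortment.

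**The dependence on $\ell$ is optimal.** Theorem 2 shows that, under the exponential time hypothesis (ETH), no scheme runs in time $\ell^{o(K)}f(K,\epsilon)|I|^{O(1)}$, even if all segments share one concentration parameter.

**The dependence on $\epsilon$ must be exponential.** Theorem 3 shows that for eight segments there is no FPTAS unless P = NP. Under ETH, there is no scheme running in time $2^{(1/\epsilon)^c}|I|^{O(1)}$, for some constant $c>0$. Désir et al. (2021, Section 8) had asked whether the problem is hard for a constant number of segments.

### 1.2. Directly-related literature

The model is due to Mallows (1957). Besides the two schemes above, Désir et al. (2021) gave a PTAS for any $K$ when every modal ranking places the no-purchase option last; our result does not subsume that special case. The closest later work is that of Rieger and Segev (2024). They obtained a quasi-PTAS under the Mallows model with no assumption on the prices or the concentration parameter.

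Several of our tools have precedents. The integrand in Claim 1 has the same kind of factors as the formulas of Bufetov and Chen (2024) for their Mallows product measure on $\mathbb Z$, which builds on Gnedin and Olshanski (2012). We prove the finite identity directly. Guessing a few aggregates and then solving a multidimensional knapsack problem is the approach of Désir et al. (2022) for logit mixtures. Rounding along a balanced tree follows Lampis (2014). Our reduction from Multicolored Clique uses the vertex and edge selection method of Fellows et al. (2009).

## 2. Model and Problem Statement

### 2.1. Definitions

There are $n\ge2$ products with prices $r_a\ge0$, and a no-purchase option $0$ with $r_0=0$. Together they form $N=n+1$ *alternatives*. For a set $S$ of products, we write $S^+=S\cup\{0\}$.

Segment $k\in[K]$ has a probability $p_k>0$, a modal ranking $\omega_k$ mapping the alternatives bijectively to $[N]$, and a parameter $q_k=e^{-\theta_k}\in[0,1]$. Smaller ranks are preferred. A customer of this segment draws a ranking $\sigma$ with probability proportional to $q_k^{d(\sigma,\omega_k)}$, where $d$ counts pairwise disagreements. The numbers $r_a,p_k,q_k$ are rationals given in binary.

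We write $P_k(a|A)$ for the probability that $a$ is ranked first among the members of $A$. This probability can only decrease when $A$ grows, a property we call *regularity*.

### 2.2. Problem statement

The goal is to maximize
$$R(S)=\sum_k p_kR_k(S),\qquad R_k(S)=\sum_{a\in S}r_aP_k(a|S^+).$$
We fix an optimal assortment $S^*$ and put $\mathrm{OPT}=R(S^*)$. Choice probabilities, and hence revenues, can be computed exactly in polynomial time (Désir et al. 2021, Theorem 1). By regularity, $R^\circ=\max_aR(\{a\})$ satisfies $R^\circ\le\mathrm{OPT}\le nR^\circ$. We may assume $R^\circ>0$.

For nonempty $S$, let $t_k(S)<u_k(S)$ be the two smallest $\omega_k$-ranks in $S^+$. The alternative of rank $t_k(S)$ is the *leader* of $S^+$ in segment $k$.

## 3. Choice Probabilities

In this section we consider one segment with $0<q<1$ and identify alternatives with their modal ranks. The proofs are given in Appendix A. For $i\in A\subseteq[N]$, define
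$$f_{i,A}(z)=\prod_{j\in A,\ j\le i}\frac1{1+zq^j}\ \prod_{j\in A,\ j\ge i}\frac1{1+zq^{j+1}}.$$

**Claim 1.** $\displaystyle P(i|A)=\frac{1-q}{\theta}\,q^i\int_0^\infty f_{i,A}(z)\,dz$.

In particular, $P(i|A)$ does not depend on $N$, and it is unchanged when all ranks are shifted by the same amount. The next claim shows that the leader determines every choice probability up to a factor of $N$.

**Claim 2.** If $t=\min A$, then $q^{i-t}/N\le P(i|A)\le Nq^{i-t}$ for all $i\in A$.

We also need to control the effect of adding less preferred alternatives.

**Claim 3.** Let $t<u$ be the two smallest members of $A$. Put $d=u-t$ and $V=\sum_{j\in A\setminus\{t\}}q^j$. For every $i\in A$, $\epsilon>0$ and $F\subseteq[N]$:

(a) $\int_0^{1/(\epsilon V)}f_{i,A}\ge(1-2\epsilon)\int_0^\infty f_{i,A}$.

(b) If $\sum_{j\in F}q^j\le\epsilon^2q^u$, then $P(i|A\cup F)\ge(1-3\epsilon)P(i|A)$.

(c) If $0\le g\le d$ and all members of $F$ exceed $t+g$, then
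$$P(i|A\cup F)\ge\Big(1-\frac{2+\ln N}{\theta d}-\frac{d-g}{d}\Big)P(i|A).$$

## 4. A Near-Optimal Algorithm for Assortment Optimization

This section proves our main result.

**Theorem 1.** For every $\epsilon\in(0,1/2]$ and every mixture of $K$ Mallows models, an assortment with revenue at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically within each of the following time bounds:

(a) $\ell^{O(K)}\cdot(K/\epsilon)^{O(K\epsilon^{-1}\log(1/\epsilon))}\cdot|I|^{O(1)}$;

(b) $K^{O(K)}\cdot(\ell/\epsilon)^{O(K\ell)}\cdot|I|^{O(1)}$.

It suffices to obtain the ratio $1-O(\epsilon)$ when $1/\epsilon\ge100$ is an integer. We assume $K\le n$, since otherwise all $2^n\le2^K$ assortments can be tried.

We also assume $0<q_k\le1-\epsilon/N^2$. Lowering a larger $q_k$ to this bound changes the probability of each ranking by a factor in $[1-\epsilon,1/(1-\epsilon)]$. Raising $q_k=0$ to $\epsilon R^\circ/(N!\max_ar_a)$ changes each revenue by at most $\epsilon R^\circ$. Neither change affects $\ell$.

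To *guess* a quantity means to try all its possible values. A branch in which some step is undefined is dropped.

### 4.1. Structural properties

Put
$$M=2N^2/\epsilon,\qquad h_k=\min\{h\in\mathbb N:q_k^h\le1/M\},\qquad L_k=2h_k/\epsilon.$$
If all other members of a set $A$ lie at least $h_k$ ranks after its leader $a$, then Claim 2 gives
$$P_k(a|A)\ge1-N^2/M\ge1-\epsilon.\tag{1}$$

**Revenue targets.** Write $R_k^*=R_k(S^*)$. Segment $k$ is *active* if $p_kR_k^*\ge\epsilon\,\mathrm{OPT}/K$. The other segments contribute at most $\epsilon\,\mathrm{OPT}$ in total, and from now on $k$ ranges over active segments. For each of them, choose $\rho_k$ such that $p_k\rho_k/R^\circ$ is an integer power of $1+\epsilon$ and
$$(1-2\epsilon)R_k^*\le\rho_k\le(1-\epsilon)R_k^*.$$
There are $O(\epsilon^{-1}\log(n/\epsilon))$ possible values of $\rho_k$.

The *score* of $a\in S$ is $s_k(a,S)=r_aq_k^{\omega_k(a)-t_k(S)}$. By Claim 2, it is within a factor $N$ of the contribution $r_aP_k(a|S^+)$. Every assortment has $R_k(S)\le\mathrm{OPT}/p_k\le2K\rho_k/\epsilon$. Hence
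$$s_k(a,S)<M\rho_k\qquad\text{for every assortment }S\text{ and every }a\in S.\tag{2}$$
Conversely, any subset of $S^*$ that contributes at least $\epsilon R_k^*$ to $R_k^*$ contains a product $a$ with
$$s_k(a,S^*)\ge\epsilon R_k^*/N^2\ge\rho_k/M.\tag{3}$$

**Gaps and price levels.** Let $d_k=u_k(S^*)-t_k(S^*)$. Segment $k$ is *remote* if $d_k>L_k$ and the products other than the leader contribute at least $\epsilon R_k^*$. Otherwise it is *local*. Thus a remote segment earns a significant amount from rare purchases of very expensive products. We define a gap $g_k$ and a price level $\pi_k$ as follows.

- For a local segment, $g_k=2L_k$ and $\pi_k=\rho_k$.
- For a remote segment, $g_k$ is a number of the form $\lfloor(1+\epsilon)^j\rfloor$ in $[(1-3\epsilon)d_k,(1-\epsilon)d_k]$, and $\pi_k=M\rho_kq_k^{-g_k}$.

In the remote case such a number exists because $\epsilon d_k>2$, and there are $O(\epsilon^{-1}\log n)$ candidates for it. The types and the numbers $\rho_k,g_k,\pi_k$ stay fixed as the assortment varies.

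**Stable assortments.** Let $F_k(S)$ be the set of alternatives whose $\omega_k$-rank exceeds $t_k(S)+g_k$. Define
$$Q_k(S)=\sum_{a\in S}r_aP_k\big(a\,|\,S^+\cup F_k(S)\big)\le R_k(S).$$
An assortment $S$ is *stable* if the following hold for every active $k$:

- **(S1)** $Q_k(S)\ge(1-4\epsilon)\rho_k$.
- **(S2)** Some $a\in S$ has $r_a\ge\pi_k$ and $s_k(a,S)\ge\rho_k/M$.
- **(S3)** If $k$ is remote, every member of $S^+$ other than the leader is in $F_k(S)$.

By (S1), a stable assortment satisfies
$$\sum_kp_kQ_k(S)\ge(1-4\epsilon)(1-2\epsilon)(1-\epsilon)\mathrm{OPT}\ge(1-7\epsilon)\mathrm{OPT}.\tag{4}$$

**Lemma 1.** $S^*$ is stable.

*Proof.* Fix an active segment and omit its index.

*Case 1: The segment is remote.* Property (S3) holds because $g<d$. We have $\theta d\ge2\epsilon^{-1}\ln M\ge\epsilon^{-1}(2+\ln N)$ and $d-g\le3\epsilon d$, so Claim 3(c) gives (S1). By (3), some product $a$ other than the leader has score at least $\rho/M$. It lies at least $d$ ranks after the leader, and $d-g\ge\epsilon d>2h$. Therefore $r_a\ge\rho q^{-d}/M\ge M\rho q^{-g}=\pi$, which proves (S2).

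*Case 2: The segment is local.* Products cheaper than $\rho$ contribute at most $\rho\le(1-\epsilon)R^*$. Applying (3) to the remaining products gives (S2).

If $d\le L$, the ranks $j$ in $F(S^*)$ satisfy $\sum_jq^j\le Nq^{u+2h}\le\epsilon^2q^u$, where $u=u(S^*)$. Claim 3(b) then gives (S1). If $d>L$, the leader contributes more than $(1-\epsilon)R^*\ge\rho$, because the segment is not remote. Its price is thus at least $\rho$, and (1) gives (S1). ∎

We now fix a stable assortment $\bar S$ that is **maximal under inclusion**. Abbreviate $t_k=t_k(\bar S)$, $u_k=u_k(\bar S)$ and $F_k=F_k(\bar S)$. The *window* of segment $k$ is the set of products
$$W_k=\begin{cases}\{a:|\omega_k(a)-t_k|\le g_k\}&\text{if }k\text{ is local},\\ \{a:\omega_k(a)=t_k\}&\text{if }k\text{ is remote}.\end{cases}$$
Then $\bar S\subseteq W_k\cup F_k$, where we use (S3) in the remote case. Moreover,
$$|W_k|\le w:=\min\{N,\,4\max_jL_j+1\}=O(\ell\epsilon^{-1}\log(n/\epsilon)).$$

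**Lemma 2.** Let $a$ be a product that lies in no window. Suppose that, for every active $k$, either $a\in F_k$ or $r_a\ge\pi_k$. Then $a\in\bar S$.

*Proof.* By maximality, it suffices to show that $S'=\bar S\cup\{a\}$ is stable. Fix $k$.

If $a\in F_k$, then adding $a$ changes neither the leader nor the set $\bar S^+\cup F_k$. So $Q_k$ does not decrease, and (S1)–(S3) persist.

Otherwise $\omega_k(a)\le t_k+g_k$ and $r_a\ge\pi_k$. If $k$ were remote, we would have $s_k(a,S')\ge\pi_kq_k^{g_k}=M\rho_k$, contrary to (2). So $k$ is local, and $a\notin W_k$ forces $\omega_k(a)<t_k-g_k$. Thus $a$ is the new leader and $\bar S^+\subseteq F_k(S')$. By (1), $Q_k(S')\ge(1-\epsilon)r_a\ge(1-\epsilon)\rho_k$. The product $a$ itself witnesses (S2). ∎

### 4.2. Locating the leaders

**Lemma 3.** Given the active segments, their types and the numbers $\rho_k,g_k$, one can list $w^{O(K)}$ vectors, one of which is $(t_k)_k$. The time needed is $w^{O(K)}(|I|/\epsilon)^{O(1)}$.

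*Proof.* Number the active segments so that $\pi_1\ge\pi_2\ge\cdots$. Put $W=\bigcup_jW_j$ and
$$C_k=\{a:\ r_a\ge\pi_k,\ \text{ and }a\in W_j\cup F_j\text{ for all }j<k\}.$$
The set $C_k$ can be computed from $t_1,\dots,t_{k-1}$. It contains every product of $\bar S$ whose price is at least $\pi_k$. We claim that
$$C_k\setminus\bar S\subseteq W.\tag{5}$$
Indeed, let $a\in C_k\setminus W$. For $j<k$ we have $a\in F_j$, and for $j\ge k$ we have $r_a\ge\pi_k\ge\pi_j$. So $a\in\bar S$ by Lemma 2.

We process $k=1,2,\dots$ in turn, maintaining an initially empty set of *rejected* products.

1. Sort the non-rejected products of $C_k$ by nonincreasing $r_aq_k^{\omega_k(a)}$. This is their order by score, and it does not require knowing $t_k$.
2. Guess the number $x_k$ of products that precede the first member $a_k$ of $\bar S$ in this order. Reject those $x_k$ products.
3. Guess $t_k$ among the integers $t\in[N]$ with $\rho_k/M\le r_{a_k}q_k^{\omega_k(a_k)-t}\le M\rho_k$.

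Consider the branch in which all guesses are correct. No member of $\bar S$ is ever rejected. Hence $a_k$ has the largest score among the products of $\bar S$ with price at least $\pi_k$. By (S2) and (2), $a_k$ exists and the true $t_k$ is a candidate in step 3. That step has at most $\min\{N,2h_k+1\}\le w$ candidates.

By (5), every rejected product belongs to $W$, and no product is rejected twice. So we need only try sequences with $\sum_kx_k\le Kw$. There are at most $\binom{Kw+K}{K}\le(e(w+1))^K$ of them. ∎

Call segment $k$ *isolated* if $u_k>t_k+g_k$. Remote segments are isolated by (S3). For a segment that is not isolated, $u_k$ therefore has at most $w$ possible values once $t_k$ is known.

### 4.3. Linearizing a segment

A *template* for segment $k$ consists of a set $U_k$ of allowed products, coefficients $c_{ka}\ge0$, and a list of packing constraints. Each constraint has the form $\sum_{a\in S}\alpha_a\le b$, with $\alpha_a\ge0$ and $b\le3/\epsilon$. A template is *correct* if the following hold:

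- **(T1)** Every $S\subseteq U_k$ that violates no constraint by more than an additive $\epsilon$ has $R_k(S)\ge\sum_{a\in S}c_{ka}$.
- **(T2)** $\bar S\subseteq U_k$, $\bar S$ satisfies all constraints, and $\sum_{a\in\bar S}c_{ka}\ge(1-8\epsilon)Q_k(\bar S)$.

**Lemma 4.** Suppose that $t_k$ and $g_k$ are known, and also $u_k$ if the segment is not isolated. Let $\lambda=\epsilon^{-1}\log(1/\epsilon)$. One can construct a family of templates that contains a correct one, in either of two forms:

(a) $(\log n)(1/\epsilon)^{O(\lambda)}$ templates with $O(\lambda)$ constraints each;

(b) $(\ell/\epsilon)^{O(\ell)}$ templates without constraints.

*Proof.* We omit the index $k$. Any set $Y\supseteq\bar S^+$ defines a template without constraints, given by $U=Y\setminus\{0\}$ and $c_a=r_aP(a|Y)$. It satisfies (T1) by regularity.

*Case 1: The segment is isolated.* Take $Y=\bar S^+\cup F$. This set is known, since it consists of $F$ and the alternative of rank $t$. We have $\sum_{a\in\bar S}c_a=Q(\bar S)$, so one template suffices.

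*Case 2: The segment is not isolated, and $\theta$ is arbitrary.* Let $\mu$ be the least integer with $q^\mu\le\epsilon^2(1-q)$. Guess which of the ranks $u+1,\dots,u+\mu$ belong to $\bar S^+$. This determines the set $Y$ consisting of $\bar S^+$ and all alternatives of rank greater than $u+\mu$. Claim 3(b) gives (T2).

There are at most $2^{\min\{\mu,N\}}$ guesses. Since $1/(1-q)\le1+1/\theta$,
$$\mu\le1+\theta^{-1}\ln\big((1+1/\theta)/\epsilon^2\big).$$
This proves (b). It also proves (a) when $\theta\ge\epsilon$, because then $\mu=O(\lambda)$.

*Case 3: The segment is not isolated, and $\theta<\epsilon$.* Identify alternatives with their ranks and let $\bar A=\bar S^+$. For any set $A$ and any $i$, put
$$\Phi_A(z)=\sum_{j\in A\setminus\{t\}}\ln(1+zq^j),\qquad \tilde f_{i,A}(z)=\frac{e^{-\Phi_A(z)}}{(1+zq^i)(1+zq^t)}.$$
Comparing factors, and using $t\in\bar A$ for the second inequality, we get
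$$f_{i,A}(z)\ge\tilde f_{i,A}(z)\quad(i\in A),\qquad f_{i,\bar A}(z)\le\tilde f_{i,\bar A}(qz)\quad(i\in\bar A).\tag{6}$$

Let $V=\sum_{j\in\bar A\setminus\{t\}}q^j$, which lies in $[q^u,Nq^u]$. With $O(\log n)$ guesses we obtain $\hat V$ such that $\hat V\le V<2\hat V$. Put $z_0=0$ and $z_s=\epsilon(1+\epsilon)^{s-1}/\hat V$ for $s=1,\dots,D$. Here $D=O(\lambda)$ is the first index with $z_D\ge1/(\epsilon\hat V)$.

For each $s\in[D]$, guess the value $\beta_s$ of $\Phi_{\bar A}(z_s)$ rounded up to a multiple of $\epsilon$. Since $\Phi_{\bar A}(z)\le zV$, we have $\beta_1\le2\epsilon$ and $\beta_s\le3/\epsilon$. So there are $(1/\epsilon)^{O(\lambda)}$ guesses.

The template allows all products. Its constraints are $\Phi_{S^+}(z_s)\le\beta_s$ for $s\in[D]$, with the constant term of the no-purchase option moved to the right. The assortment $\bar S$ satisfies them. Let $\beta(z)=\beta_s$ on $(z_{s-1},z_s]$, and set
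$$J_i=\int_0^{z_D}\frac{e^{-\beta(z)}\,dz}{(1+zq^i)(1+zq^t)},\qquad c_i=(1-\epsilon)\,r_i\,\frac{1-q}{\theta}\,q^iJ_i.$$

If $S$ violates no constraint by more than $\epsilon$, then $\Phi_{S^+}(z)\le\beta(z)+\epsilon$ on $(0,z_D]$, because $\Phi_{S^+}$ is nondecreasing. By (6), $\int_0^\infty f_{i,S^+}\ge e^{-\epsilon}J_i$ for all $i\in S$. Claim 1 now gives (T1).

For (T2), note that $\beta(z)\le\Phi_{\bar A}((1+\epsilon)z)+2\epsilon$ on $(0,z_D]$. Hence, for $i\in\bar S$,
$$J_i\ge e^{-2\epsilon}\int_0^{z_D}\tilde f_{i,\bar A}((1+\epsilon)z)\,dz\ge\frac{e^{-2\epsilon}q}{1+\epsilon}\int_0^{z_D}\tilde f_{i,\bar A}(qz)\,dz\ge e^{-4\epsilon}(1-2\epsilon)\int_0^\infty f_{i,\bar A}.$$
The middle step is a change of variables. The last step uses $q\ge e^{-\epsilon}$, (6), and Claim 3(a) with $z_D\ge1/(\epsilon V)$. Thus $c_i\ge(1-7\epsilon)r_iP(i|\bar A)$.

Each $J_i$ is a sum of $D$ elementary integrals. With polynomially many bits of precision we can compute a rational in $[(1-\epsilon)c_i,c_i]$, which we use in place of $c_i$. This preserves (T1) and gives (T2). ∎

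To combine the templates of different segments, we use the following knapsack routine. Its proof is in Appendix B.

**Lemma 5.** Given a linear objective $c$ and $m\ge1$ packing constraints of the above form on at most $n$ items, one can compute a list of sets with the following property. For every feasible $S$, some listed $S'$ has $c(S')\ge c(S)$ and violates no constraint by more than $\epsilon$. The running time is $(\log n/\epsilon)^{O(m)}$ times a polynomial in the input size.

### 4.4. The algorithm

1. *Guessing parameters:* Guess the active segments, their types, and the numbers $\rho_k$ and $g_k$.
2. *Locating leaders:* Guess $(t_k)_k$ from the list of Lemma 3. Guess which segments are isolated, and guess $u_k$ for the others.
3. *Linearizing:* Guess one template for each active segment, using form (a) or form (b) of Lemma 4 throughout.
4. *Packing:* Let $U=\bigcap_kU_k$ and $c_a=\sum_kp_kc_{ka}$. With form (a), apply Lemma 5 to $U$, $c$ and all constraints of the chosen templates, and record the listed sets. With form (b), record $U$.
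5. Return the recorded assortment with the largest exact revenue.

### 4.5. Analysis

**Running time.** Steps 1 and 2 create $(\ell\log n/\epsilon)^{O(K)}$ branches. Up to polynomial factors, steps 3 and 4 cost $(\log n/\epsilon)^{O(K\lambda)}$ per branch with form (a), and $(\ell/\epsilon)^{O(K\ell)}$ with form (b). For every integer $x\ge1$,
$$(\ln n)^x\le x!\,e^{\ln n}\le x^xn.$$
Taking $x=O(K\lambda)$ gives bound (a) of Theorem 1, and taking $x=O(K)$ gives bound (b).

**Performance guarantee.** Consider the branch in which all guesses are correct. By (T2), $\bar S$ is feasible in step 4. So that step records a set $S'\subseteq U$ that has $c(S')\ge c(\bar S)$ and violates no constraint by more than $\epsilon$. By (T1), (T2) and (4),
$$R(S')\ge c(S')\ge c(\bar S)\ge(1-8\epsilon)\sum_kp_kQ_k(\bar S)\ge(1-15\epsilon)\mathrm{OPT}.$$
This completes the proof of Theorem 1. ∎

## 5. Lower Bounds

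Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Both theorems below are proved in Appendix C, and both hold for prices in $\{0,1,2,3\}$.

**Theorem 2.** Let $f$ be any computable function. Even when all segments have the same concentration parameter, there is no $(1-\epsilon)$-approximation scheme with running time $f(K,\epsilon)|I|^{O(1)}$ unless FPT = W[1]. Under ETH, there is none with running time $f(K,\epsilon)|I|^{o(K)}$.

Since $\ell\le n$, the exponent of $\ell$ in Theorem 1(a) is optimal up to a constant factor.

**Theorem 3.** For mixtures of eight Mallows models, there is no FPTAS unless P = NP. Under ETH, there is a constant $c>0$ such that no scheme runs in time $2^{(1/\epsilon)^c}|I|^{O(1)}$.

## 6. Conclusions

For mixtures of Mallows models, the cost of coordinating $K$ segments is governed by the dispersion length $\ell$. Apart from a factor depending only on $K$ and $\epsilon$ and a fixed polynomial in the input size, this cost is $\ell^{O(K)}$, and under ETH it cannot be reduced to $\ell^{o(K)}$.

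Two questions remain. First, the proof of Theorem 2 takes $\epsilon$ polynomially small in $K$, so it does not determine the exponent for a fixed accuracy. Second, for fixed $\epsilon$ and $\ell$, we do not know whether $K^{O(K)}$ can be lowered to $2^{O(K)}$.

## Appendix A: Proofs of Section 3

### A.1. Proof of Claim 1

We use induction on $N$. Placing $m$ first creates $m-1$ disagreements, and the remaining alternatives then follow a Mallows distribution. Hence
$$\frac{1-q^N}{1-q}P(i|A)=q^{i-1}+\sum_{m\notin A}q^{m-1}P^{(m)},\tag{7}$$
where $P^{(m)}$ is the choice probability of $i$ after $m$ is deleted and the ranks are renumbered. For $N=1$ the sum is empty, so the computation below also covers the base case.

Write $f=f_{i,A}=\prod_{b\in B}(1+zq^b)^{-1}$, where
$$B=\{j\in A:j\le i\}\cup\{j+1:j\in A,\ j\ge i\}\subseteq[N+1].$$
The integral $J=\int_0^\infty f$ is finite because $|B|\ge2$. For $0\le s\le N+1$, define
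$$G_s(z)=\prod_{b\in B,\ b\le s}(1+zq^b)^{-1}\prod_{b\in B,\ b>s}(1+zq^{b-1})^{-1}.$$

Map $m\notin A$ to $s=m$ if $m<i$, and to $s=m+1$ if $m>i$. This is a bijection onto $[N+1]\setminus B$. After $m$ is deleted, the integrand becomes $G_s$. The rank of $i$ becomes $i-1$ in the first case and stays $i$ in the second. In both cases the induction hypothesis gives
$$q^{m-1}P^{(m)}=\frac{1-q}{\theta}\,q^{i-1}q^{s-1}\int_0^\infty G_s.\tag{8}$$

Let $H_s=(1+zq^s)G_s$. If $s\in B$, then $H_{s-1}=H_s$. If $s\notin B$, then $H_{s-1}-H_s=z(1-q)q^{s-1}G_s$. Since $G_0(z)=f(z/q)$ and $G_{N+1}=f$, summing over $s\in[N+1]$ yields
$$(1-q)\sum_{s\notin B}q^{s-1}G_s(z)=\frac{f(z/q)-f(z)}{z}+f(z/q)-q^{N+1}f(z).$$
As $f(0)=1$ and $f(\infty)=0$, Frullani's integral shows that the first term on the right integrates to $-\theta$. The other two terms integrate to $q(1-q^N)J$. By (8), the right side of (7) therefore equals $q^i(1-q^N)J/\theta$, as required. ∎

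### A.2. Proof of Claim 2

For $A'=\{t,\dots,N\}$, the function $f_{i,A'}$ does not depend on $i$. So $P(i|A')$ is proportional to $q^i$, and regularity gives $P(i|A)\ge P(i|A')\ge q^{i-t}/N$.

The upper bound is trivial for $i=t$. For $d=i-t\ge1$, regularity and Claim 1 give
$$P(i|A)\le P(i|\{t,i\})\le\frac{1-q}{\theta}\,q^i\int_0^\infty\frac{dz}{(1+zq^t)(1+zq^i)}=\frac{(1-q)\,d\,q^d}{1-q^d}\le Nq^d.\qquad∎$$

### A.3. Proof of Claim 3

Let $Z$ have density proportional to $f=f_{i,A}$. We use the standard likelihood-ratio comparison: if $f/\varphi$ is nonincreasing, then $Z$ is stochastically at most a variable with density proportional to $\varphi$.

List the set $B$ of Appendix A.1 as $b_1<b_2<\cdots$. For $s\le|A|$, $b_s$ is at most the $s$-th smallest member of $A$. In particular, $b_1=t$, $b_2\le u$ and $\sum_{s\ge2}q^{b_s}\ge V$.

(a) The numbers $v_s=q^{b_s}$ decrease. So the even-indexed ones sum to at least $V/2$, and so do the odd-indexed ones. Within each of these two groups,
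$$\sum_s\frac{v_s}{1+zv_s}\ge\frac{\sum_sv_s}{1+z\sum_sv_s}\ge\frac{V/2}{1+zV/2}.$$
Taking logarithmic derivatives shows that $f(z)(1+zV/2)^2$ is nonincreasing. Hence $\Pr(Z>z)\le1/(1+zV/2)$, which is at most $2\epsilon$ at $z=1/(\epsilon V)$.

(b) Adding $j$ to $A$ multiplies $f$ by a factor of at least $(1+zq^j)^{-1}$. Thus, for any $X\ge\sum_{j\in F}q^j$,
$$\frac{P(i|A\cup F)}{P(i|A)}\ge1-\mathbb E\min\{1,ZX\}.\tag{9}$$
Take $X=\epsilon^2V\ge\epsilon^2q^u$. By (a), the expectation is at most $\Pr(Z>1/(\epsilon V))+\epsilon\le3\epsilon$.

(c) Shift the ranks so that $t=0$, and put $y=q^d$ and $X=Nq^g\ge y$. Let $\varphi(z)=1/((1+z)(1+zy))$. Then $f/\varphi$ is nonincreasing, and $\int_0^\infty\varphi=\theta d/(1-y)\ge\theta d$. Moreover,
$$\int_0^\infty\min\{1,zX\}\varphi(z)\,dz\le\int_0^{1/X}X\,dz+\int_{1/X}^{1/y}\frac{dz}z+\int_{1/y}^\infty\frac{dz}{yz^2}=2+\ln N+\theta(d-g).$$
The claim follows from (9). ∎

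## Appendix B: Proof of Lemma 5

Round each constraint coefficient down to a nonnegative multiple of $\epsilon/(4n)$, with error at most $\epsilon/(2n)$. Finite precision suffices for this. Discard items with a rounded coefficient above $3/\epsilon$, since they belong to no feasible set. Every nonzero rounded load now lies in $[\epsilon/(4n),3n/\epsilon]$.

Let $H=\lceil\log_2n\rceil$ and $\delta=\epsilon^2/(12H)$. Two sets are *equivalent* if, in every constraint, their rounded loads are both zero or lie in the same interval $[(1+\delta)^j,(1+\delta)^{j+1})$. There are $(\log n/\epsilon)^{O(m)}$ equivalence classes.

Place the items at the leaves of a binary tree of height at most $H$. The list at leaf $a$ is $\{\emptyset,\{a\}\}$. At an internal node, form all unions of one set from each child's list, and keep a most valuable union in each class.

Consider a node of height $j$ and any set $T$ of items below it. By induction on $j$, the node's list contains a set $T'$ with $c(T')\ge c(T)$ whose rounded loads are at most $(1+\delta)^j$ times those of $T$. At the root, $(1+\delta)^H\le1+\epsilon^2/6$. So a load of at most $3/\epsilon$ grows by at most $\epsilon/2$, and undoing the rounding adds at most another $\epsilon/2$. ∎

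## Appendix C: Proofs of Section 5

### C.1. Tiered segments

A *tiered segment* is an ordered partition of $m$ alternatives, including $0$, into tiers. Its customer chooses uniformly among the offered members of the first tier that has any. We first simulate such segments by Mallows segments, assuming all prices lie in $[0,3]$.

Let $1/\eta$ be a positive integer. Put $y=m^2/\eta$ and $q=1-1/y$. Introduce $10my^2$ dummy products of price $0$, shared by all segments. The modal ranking lists the tiers in order, with $10y^2$ dummies between consecutive tiers and the unused dummies last.

Call an assortment *normal* if it contains no dummy and every product of price $3$. Under any distribution over rankings, removing a product of price zero or adding a product of maximum price does not lower the revenue. So we consider only normal assortments.

By Claim 2, the chosen alternative lies outside the first offered tier $T$ with probability at most $11m^2y^2e^{-10y}\le\eta$. By Claim 1, choices among offered members of $T$ are the same as in a Mallows model on $T$ alone. In that model every ranking has at least $q^{m^2}\ge1-\eta$ times the uniform probability. Hence the Mallows and tiered revenues differ by at most $6\eta$. The construction has size polynomial in $m/\eta$ for each segment.

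Below we give the segments unnormalized weights, and call the weighted sum of their revenues the *value*.

### C.2. Proof of Theorem 2

In Multicolored Clique, a graph $G$ is partitioned into $\kappa\ge2$ independent classes, and we ask whether it has a $\kappa$-clique. This problem is W[1]-hard, and under ETH it has no algorithm with running time $f(\kappa)|G|^{o(\kappa)}$ (Chen et al. 2006, Fellows et al. 2009; see Cygan et al. 2015, Chapters 13 and 14).

Create a product of price $2$ for each vertex, a product of price $1$ for each edge, and one product $z$ of price $3$. Let $x$ and $y$ denote the numbers of offered vertices and edges. We use $K=2\kappa+2$ tiered segments.

- Each class has two *checking* segments of weight $1$, with singleton tiers. One lists the vertices of the class in a fixed order, and the other lists them in the reverse order. In both, each vertex is immediately followed by its incident edges. Then comes $0$, and then all other products.
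- A *guard* segment of weight $1/2$ has first tier consisting of $z$ and all vertices. Its revenue is $2+1/(x+1)$.
- A *counting* segment of weight $\gamma=1/(4(\kappa+2)^2)$ has first tier consisting of $0$ and all edges. Its revenue is $y/(y+1)$.

Put $C=\binom\kappa2$. Offering $z$ together with the vertices and edges of a $\kappa$-clique has value
$$\Lambda=4\kappa+1+\frac1{2(\kappa+1)}+\frac{\gamma C}{C+1}.$$
Suppose instead that $G$ has no $\kappa$-clique, and consider any normal assortment.

*Case 1: Some checking segment earns less than $2$.* It then earns at most $1$, so the value is at most $4\kappa-1+3/2+\gamma\le\Lambda-1/4$.

In the remaining cases every checking segment earns $2$. So every class has an offered vertex, and $x\ge\kappa$.

*Case 2: $x>\kappa$.* Relative to $\Lambda$, the guard loses at least $1/(2(\kappa+1)(\kappa+2))\ge2\gamma$, while the counting segment gains at most $\gamma$.

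*Case 3: $x=\kappa$.* Each class has exactly one offered vertex. An offered edge incident with any other vertex of the class would precede the offered vertex in one of the two checking segments. So offered edges join offered vertices, and $y\le C-1$. The value is at most $\Lambda-\gamma/(C(C+1))$.

In all cases the value is at most $\Lambda-\Omega(\kappa^{-6})$. The total weight is $O(\kappa)$, so the revenue gap is $\Omega(\kappa^{-7})$, while all revenues are at most $3$. Take $\eta$ and $\epsilon$ to be sufficiently small multiples of $\kappa^{-7}$. A $(1-\epsilon)$-approximation for the simulating mixture then decides the instance. This mixture has size polynomial in $|G|$, has $2\kappa+2$ segments, and uses a single concentration parameter. ∎

### C.3. Proof of Theorem 3

Deciding whether a regular graph $G=(\mathcal V,\mathcal E)$ has a $\kappa$-clique is NP-complete, by complementation from Independent Set in cubic graphs (Garey and Johnson 1979). Put $C=\binom\kappa2$. We may assume that $\kappa\le|\mathcal V|$, that $C\le|\mathcal E|$, and that $G$ is large.

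Vertices have price $2$, edges have price $1$, and two further products $z_1,z_2$ have price $3$. Including $0$, there are $m=|\mathcal V|+|\mathcal E|+3$ alternatives. As before, $x$ and $y$ count the offered vertices and edges.

**Four segments that fix the counts.** We use the following tiered segments.

| First tier | Revenue | Weight |
|---|---|---|
| $\mathcal V\cup\{0\}$ | $2-2/(x+1)$ | $(\kappa+1)^2/2$ |
| $\mathcal V\cup\{z_1,z_2\}$ | $2+2/(x+2)$ | $(\kappa+2)^2/2$ |
| $\mathcal E\cup\{0\}$ | $1-1/(y+1)$ | $(C+1)^2$ |
| $\mathcal E\cup\{z_1,z_2\}$ | $1+4/(y+2)$ | $(C+2)^2/4$ |

We have the identity
$$\frac{(b+2)^2}{x+2}-\frac{(b+1)^2}{x+1}=1-\frac{(x-b)^2}{(x+1)(x+2)}.$$
So the total value of these four segments is largest at $(x,y)=(\kappa,C)$. At any other pair it is smaller by at least $1/m^2$.

**Four segments that count incidences.** Order the two endpoints of each edge arbitrarily. For $j=1,2$, form one block for each vertex, consisting of the vertex followed by the edges of which it is the $j$-th endpoint. The alternatives $0,z_1,z_2$ are singleton blocks. The ranking $\omega_j$ concatenates the blocks. The ranking $\omega_j'$ reverses the order of the blocks and the order of the edges within each block, but keeps each vertex first in its block.

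The rankings $\omega_j$ and $\omega_j'$ disagree on every pair except those formed by a vertex and an edge of its block. Hence, for every ranking $\sigma$,
$$\sum_{j=1}^2\big(d(\sigma,\omega_j)+d(\sigma,\omega_j')\big)=\text{const}-2\sum_{(v,e):\,v\in e}\mathbf 1[v\succ_\sigma e].\tag{10}$$
Add four Mallows segments with these modal rankings, parameter $q=e^{-\theta}=1-m^{-7}$, and weight $\gamma=1/(24m^2)$ each. The dummies of Appendix C.1 are placed last, where by Claim 1 they have no effect. The total value of these segments lies in $[0,1/(2m^2)]$. So any assortment with $(x,y)\ne(\kappa,C)$ is worse than optimal by at least $1/(2m^2)$.

Now fix a normal assortment $S$ with $(x,y)=(\kappa,C)$. The size $s=|S^+|$ and the average price $\bar r$ of $S^+$ are the same for all such $S$. Let $X(\sigma)$ be the price paid under $\sigma$, and let $\mathrm{Cov}$ refer to a uniformly random ranking.

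As a function of $\theta$, the Mallows expectation of $X$ has derivative $-\mathrm{Cov}(X,d)$ at zero. Its second derivative is $\mathbb E_\theta[(X-\mathbb E_\theta X)(d-\mathbb E_\theta d)^2]$, which is at most $3m^4$ in absolute value. By (10), the four revenues therefore sum to
$$4\bar r+2\theta\sum_{(v,e):\,v\in e}\mathrm{Cov}(X,\mathbf 1[v\succ e])+O(\theta^2m^4).\tag{11}$$

We compute each covariance by conditioning on the chosen alternative.

- If neither $v$ nor $e$ is offered, it is $0$.
- If both are offered, it is $(r_v-r_e)/(2s)=1/(2s)$.
- If only $v$ is offered, then $\Pr(v\succ e\mid v\text{ is chosen})=s/(s+1)$, and the other members of $S^+$ are symmetric. This gives $(r_v-\bar r)/(2(s+1))$.
- If only $e$ is offered, the same argument gives $-(r_e-\bar r)/(2(s+1))$.

Writing $\xi$ for the indicator of $S$, all four cases are covered by
$$\mathrm{Cov}(X,\mathbf 1[v\succ e])=\frac{\xi_v(2-\bar r)-\xi_e(1-\bar r)}{2(s+1)}+\frac{\xi_v\xi_e}{2s(s+1)}.$$
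Since $G$ is regular and the counts are fixed, the linear terms sum to a constant. Thus (11) equals
$$\text{const}+\frac{\theta}{s(s+1)}\sum_{(v,e):\,v\in e}\xi_v\xi_e+O(m^{-10}).$$
The last sum is an integer at most $2C$. It equals $2C$ exactly when the offered vertices and edges form a $\kappa$-clique. Its coefficient is $\Omega(m^{-9})$, which dominates the error term.

Consequently, if $G$ has a $\kappa$-clique, every normal assortment that does not describe one has value $\Omega(m^{-11})$ below the optimum. The total weight is $O(m^2)$. Take $\eta$ and $\epsilon$ to be sufficiently small multiples of $m^{-13}$. A $(1-\epsilon)$-approximation for the resulting eight-segment mixture, once made normal, then exhibits a $\kappa$-clique whenever one exists.

This excludes an FPTAS unless P = NP. Composing with a polynomial reduction from 3-SAT on $\nu$ variables makes both $|I|$ and $1/\epsilon$ polynomial in $\nu$. For sufficiently small $c>0$, a running time of $2^{(1/\epsilon)^c}|I|^{O(1)}$ would then be $2^{o(\nu)}$, contradicting ETH. ∎
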